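# Identifying the Shape of Spillovers in Experiments with Non-compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized saturation experiment with one-sided non-compliance, DiTraglia et al. (2023) identify causal effects when potential outcomes are random linear combinations of $K$ *known* functions of peers' take-up. This paper asks how much of the spillover curve the experiment reveals when those functions are unknown. Suppose that groups are large, that the share of compliers varies across them by a factor of $\Lambda$, and that a rank condition holds. With $J\ge K+2$ positive saturations, the widest range of take-up rates on which the curve can be identified spans a factor of exactly $\Lambda^{J-K}$. With $J\le K+1$ there is no such range. The bound holds for every design and every model with a non-zero average spillover, and one explicit design attains it. For $K=2$, saturations of 25, 50, 75 and 100 percent identify the curve at all the take-up rates they generate if and only if $\Lambda\ge4$. We also find the minimax rate of estimation, up to constants, when the share of compliers must be estimated. It depends on how well a ratio of logarithms determined by the saturations is approximated by rationals.

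## 1 Introduction

Whether a program should be expanded often depends on the shape of its spillovers. A job placement service may displace few workers while participation is low and many once it is high. Randomized saturation experiments are designed to measure such effects, but they use only a handful of saturations, and many of the people offered treatment decline it.

DiTraglia, García-Jimeno, O'Keeffe-O'Donovan and Sánchez-Becerra (2023), henceforth DGOS, recover the effects of take-up in this setting. They model each person's outcome as a combination of $K$ known functions of her neighbors' take-up rate, with coefficients that may depend arbitrarily on who complies. They need at least $K$ saturations, and conclude that the design limits the flexibility of the outcome model. For this reason their application uses a straight line.

In this paper we treat the $K$ functions as unknown and ask over what range the experiment traces out the spillover curve. The question arises because of non-compliance. Under perfect compliance, large groups would experience only $J$ take-up rates, one for each saturation. When the share of compliers varies by a factor of $\Lambda$, the same saturations can generate a continuum of rates spanning a factor of $\Lambda^J$. But this additional variation is endogenous, since groups with more compliers may differ in all $K$ coefficients.

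We show that the identified range can span a factor of $\Lambda^{J-K}$ and no more. Each dimension of heterogeneity therefore costs the range generated by one saturation. The exception is $J=K+1$, where the formula suggests a factor of $\Lambda$ but the curve is identified on no interval at all. The bound is attained by placing all saturations but one on a geometric progression, with the remaining one at an irrational exponent. The same limit applies to experiments with finite groups, provided that group size is at least the number of groups. Beyond the limit no estimator is uniformly consistent, and for the designs that attain it we obtain the minimax rate.

We keep the assumptions of DGOS on interference and take-up, and add two conditions. The share of compliers must range over an interval, and the average responses of observable sub-populations must span the $K$ functions. When $K=2$, the second condition says that at each share of compliers some sub-population experiences a spillover.

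Our results relate most closely to work on control functions with discrete instruments. Masten and Torgovitsky (2016) and Newey and Stouli (2018, 2021) allow multidimensional heterogeneity, but require known functions of either the treatment or the control variable. Florens et al. (2008) allow an unknown common function, but use a continuous instrument. Torgovitsky (2015) and D'Haultfœuille and Février (2015) identify an unknown function from a discrete instrument when heterogeneity is scalar, and we borrow the idea of identification through dense orbits from the latter. Work on spillovers under non-compliance by Kang and Imbens (2016), Imai et al. (2021), Vazquez-Bare (2023) and Hoshino and Yanagi (2024) targets other parameters or restricts heterogeneity in other ways. To our knowledge, none of this work determines the identified range or the rate of estimation when the basis and the coefficients are both unknown.

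Several mathematical ideas also have precedents. Lemma 1 turns identification into a continuum version of affine rigidity, which Whiteley (1989) and Gortler et al. (2013) study for finite configurations. With only a random intercept, our problem would reduce to that of a function with two periods on a finite interval (Fine and Wilf, 1965). The proof of Theorem 1 uses a counting device from the theory of amenable groups (see Elek, 2003), and Theorem 3 is in the spirit of the local two-circles theorem of Berenstein and Gay (1986). Johnstone and Raimondo (2004) show how Diophantine approximation governs minimax rates in boxcar deconvolution.

Section 2 sets out the model, Section 3 gives the identification results, and Section 4 treats estimation. Section 5 concludes. All proofs are in the appendix.

## 2 Notation and Assumptions

There are $G$ groups of size $n$. For person $i$ in group $g$ we observe an offer $Z_{ig}$, take-up $D_{ig}$, an outcome $Y_{ig}$, and a baseline category $X_{ig}\in\{1,\dots,H\}$. The case $H=1$, with no covariates, is allowed. Let $\bar D_{ig}$ be the take-up rate among the other members of the group, and let $\mathbf e_\ell$ be the $\ell$th unit vector.

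**Assumption 1 (Design).** The saturation $S_g$ takes the values $0<s_1<\dots<s_J\le1$, each with positive probability. Given $S_g$, offers are iid Bernoulli$(S_g)$.

We leave out groups with a zero saturation, because they do not reveal their share of compliers.

**Assumption 2 (Take-up and Outcomes).** $D_{ig}=C_{ig}Z_{ig}$ for a complier indicator $C_{ig}$, and $Y_{ig}=Y_{ig}(D_{ig},\bar D_{ig})$, where
$$Y_{ig}(0,d)=\mathbf f(d)'\boldsymbol\theta_{ig},\qquad Y_{ig}(1,d)=\mathbf f(d)'\boldsymbol\psi_{ig}.$$
The coefficients are integrable. The function $\mathbf f\colon[0,1]\to\mathbb R^K$ is continuous and unknown, with $f_1\equiv1$ and $2\le K\le J$.

The first equality combines one-sided non-compliance with the individualized offer response assumption of DGOS. The rest is their random coefficients model with an unknown basis.

**Assumption 3 (Sampling and Exclusion).** Groups are iid. Given a latent group type $\xi_g$, the vectors $(C_{ig},X_{ig},\boldsymbol\theta_{ig},\boldsymbol\psi_{ig})$ are iid across $i$. The saturation and offers are jointly independent of these vectors and $\xi_g$. The share of compliers $\bar C_g\equiv\mathbb P(C_{ig}=1\mid\xi_g)$ has support $[c_L,c_U]$, where $0<c_L<c_U<1$.

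Write $\Lambda\equiv c_U/c_L$. As $n$ grows, $\bar D_{ig}$ converges to $S_g\bar C_g$, whose support is
$$\mathcal D\equiv\bigcup_{j=1}^J\,[s_jc_L,\;s_jc_U].$$
Our main target is the spillover curve $\mu(d)\equiv\mathbb E[Y_{ig}(0,d)]$. Its increments are the indirect effects $\mathrm{IE}_0$ of DGOS.

For each category $h$, a group supplies three weighted averages, for the treated, the offered never-takers and the unoffered:
$$\frac1n\sum_{i=1}^n 1\{X_{ig}=h\}\,Y_{ig}\left(\frac{D_{ig}}{S_g},\ \frac{Z_{ig}-D_{ig}}{S_g},\ \frac{1-Z_{ig}}{1-S_g}\right).$$
Let $\mathbf R_g$ be the row vector consisting of a one followed by these averages. If $s_J=1$, averages of the third kind are omitted from $\mathbf R_g$ for all groups. Let $\boldsymbol\Theta(c)$ be the matrix whose first column is $\mathbf e_1$ and whose other columns are the corresponding expectations, given $\bar C_g=c$, of
$$1\{X_{ig}=h\}\,\big(C_{ig}\boldsymbol\psi_{ig},\ (1-C_{ig})\boldsymbol\theta_{ig},\ \boldsymbol\theta_{ig}\big).$$
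For groups with $S_g<1$, let $U_g$ be the sum over $h$ of the third average. Finally, let $\boldsymbol\vartheta(c)\equiv\mathbb E[\boldsymbol\theta_{ig}\mid\bar C_g=c]$.

**Assumption 4 (Rank Condition).**

(i) For every $c\in[c_L,c_U]$, any $K$ of the vectors $\mathbf f(s_1c),\dots,\mathbf f(s_Jc)$ are linearly independent.

(ii) $\boldsymbol\Theta$ is continuous and has rank $K$ on $[c_L,c_U]$.

Part (i) holds for every design if $\mathbf f$ is a Chebyshev system on $(0,1]$, meaning that its values at any $K$ distinct points are linearly independent. When $K=2$ this says that $f_2$ is strictly monotone. Part (ii) exploits the fact that the treated and untreated share one basis. Without covariates it can hold for $K\le4$ if $s_J<1$, and for $K\le3$ otherwise.

A *model* is a specification satisfying Assumptions 1–4, which we maintain throughout.

## 3 Identification

### 3.1 What Large Groups Reveal

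As $n\to\infty$, the empirical distribution of $(X_{ig},Z_{ig},D_{ig},Y_{ig})$ in group $g$ converges to a limit $\mathcal P_g$. This is the conditional law of that vector given $(\xi_g,S_g)$, with $S_g\bar C_g$ in place of $\bar D_{ig}$. Call two models *equivalent* if they give $(S_g,\mathcal P_g)$ the same distribution. We say that *spillovers are identified on* a set $\mathcal E$ if $\tilde\mu-\mu$ is constant on $\mathcal E$ for every model equivalent to the true one.

The pair $(S_g,\mathcal P_g)$ determines $\bar C_g$, along with the limits $\mathbf R_g^\infty$ and $U_g^\infty$ of the group averages. By Assumptions 1–3,
$$\mathbb E[\mathbf R_g^\infty\mid S_g=s,\bar C_g=c]=\mathbf f(sc)'\boldsymbol\Theta(c),\qquad \mathbb E[U_g^\infty\mid S_g=s,\bar C_g=c]=\mathbf f(sc)'\boldsymbol\vartheta(c).\tag{1}$$
Groups with complier share $c$ thus reveal $\mathbf f$ at $J$ points, up to a change of basis that may depend on $c$. Identification requires that these changes of basis be forced to agree.

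Let $\mathcal V$ be the span of $f_1,\dots,f_K$. Let $\mathcal U\supseteq\mathcal V$ be the space of continuous functions $u$ on $[0,1]$ such that, for each $c\in[c_L,c_U]$, some $\mathbf w(c)\in\mathbb R^K$ satisfies
$$u(s_jc)=\mathbf f(s_jc)'\mathbf w(c),\qquad j=1,\dots,J.\tag{2}$$

**Lemma 1.**

(i) *Suppose that $J>K$ and $\mathcal U|_{\mathcal D}=\mathcal V|_{\mathcal D}$. Then all equivalent models agree, for $d\in\mathcal D$, on $\mu(d)$, $\mathbb E[Y_{ig}(1,d)\mid C_{ig}=1]$, $\mathbb E[Y_{ig}(0,d)\mid C_{ig}=1]$ and $\mathbb E[Y_{ig}(0,d)\mid C_{ig}=0]$.*

(ii) *Suppose that $\mu$ is not constant and $\mathcal U|_{\mathcal E}\ne\mathcal V|_{\mathcal E}$. Then spillovers are not identified on $\mathcal E$.*

Our positive results all use part (i). They therefore also identify direct effects for compliers, and indirect effects for compliers and never-takers.

### 3.2 The Identified Range

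The first result applies to every design.

**Theorem 1.** *Suppose that $\mu$ is not constant, and let $\mathcal E\subset(0,1]$ be a non-empty finite union of compact intervals of positive length. If spillovers are identified on $\mathcal E$, then*

(i) *$\int_{\mathcal E}z^{-1}\,dz\le(J-K)\log\Lambda$,*

(ii) *$J\ge K+2$, and*

(iii) *the saturations do not all belong to one geometric progression.*

For an interval $\mathcal E=[d_L,d_U]$, part (i) reads $d_U/d_L\le\Lambda^{J-K}$. Intuitively, each value of $c$ imposes $J$ equations in (2), and $K$ of them are spent on $\mathbf w(c)$. The proof makes this count rigorous by finding a finite subsystem with more unknowns than equations. The resulting perturbations can be made arbitrarily small and, if $\mathbf f$ is infinitely differentiable, infinitely differentiable as well. Smoothness assumptions of this kind do not relax the bound.

To attain the bound, fix $q>1$ and write $s_j=s_1q^{t_j}$. Call the design a *ladder* if its exponents $t_j$ consist of $0,1,\dots,K$, one non-integer $\omega\in(0,K)$, and possibly further integers above $K$.

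**Theorem 2.** *In a ladder design, spillovers are identified on $\mathcal D$ if $\omega$ is irrational and $\Lambda\ge q^K$. If $J=K+2$ and $\mu$ is not constant, these two conditions are also necessary.*

Theorem 2 requires only continuity of $\mathbf f$, and it holds for every model. Now take $q=\Lambda^{1/K}$, an irrational $\omega$, and the $J-K-2$ further exponents $2K,3K,\dots,(J-K-1)K$. Consecutive saturations differ by a factor of at most $\Lambda$, so $\mathcal D$ is the interval $[s_1c_L,s_Jc_U]$. The ratio of its endpoints is $\Lambda^{J-K}$, which matches Theorem 1. Choosing $s_J=d_U/c_U$ places the right endpoint at any desired $d_U\le c_U$. This gives a rule for designing experiments.

**Corollary 1.** *Consider designs with $s_J<1$. Suppose that $\mathbf f$ is a Chebyshev system on $(0,1]$ and that $\mu$ is not constant. For $0<d_L<d_U<c_U$, the least number of saturations that identifies spillovers on $[d_L,d_U]$ is*
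$$K+\max\left\{2,\ \left\lceil\frac{\log(d_U/d_L)}{\log(c_U/c_L)}\right\rceil\right\}.$$

### 3.3 Identification in Practice

Suppose that $K=2$, so that $Y_{ig}(0,d)=\alpha_{ig}+\gamma_{ig}f_2(d)$, with $f_2$ unknown and strictly monotone. The positive saturations of Crépon et al. (2013) are 25, 50, 75 and 100 percent. They form a ladder with $q=2$ and $\omega=\log_23$. By Theorem 2, they identify a non-constant spillover curve on $\mathcal D$ exactly when $c_U\ge4c_L$. When $c_U=4c_L$, no design with four saturations spans a larger factor. The same holds for 20, 40, 60 and 80 percent.

The mechanism is easy to see in this example. Measure take-up in units of $c/4$.

- Cities with complier share $c$ experience the rates $1,2,3,4$. They reveal $f_2$ at these points up to an affine map.
- Cities with share $2c$ experience $2,4,6,8$. Two rates are shared with the first set, so the two affine maps must coincide.
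- Cities with share $3c/2$ experience $1.5,3,4.5,6$. They share one rate with each of the other sets, so their map is the same too.

The affine map is thus unchanged when $c$ is multiplied by $2$ or by $3/2$. Because $\log_23$ is irrational, continuity makes it constant. By contrast, saturations of 12.5, 25, 50 and 100 percent identify the curve on no interval.

This is a statement about the design, and we do not claim that the French data would be informative. Only four cities kept their 25 percent saturation, and DGOS estimate small spillovers among those offered treatment. Assumption 4(ii) is therefore weak there at best.

If the true model is linear, we can classify every design with four saturations. The researcher is not assumed to know that the model is linear.

**Theorem 3.** *Let $\mathbf f(d)=(1,d)'$ and $J=4$, and suppose that $\mu$ is not constant. Spillovers are identified on $[s_1c_L,s_4c_U]$ if and only if $\Lambda\ge s_4/s_1$ and the saturations do not all belong to one geometric progression.*

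## 4 Estimation

We now return to finite groups, in which $\bar C_g$ is unobserved and $\bar D_{ig}$ fluctuates around $S_g\bar C_g$. We assume that $n\ge G$. This covers the regime $G\log G/n\to0$ in which DGOS establish asymptotic normality. The endpoints $c_L$ and $c_U$ are treated as known.

It is convenient to take logarithms. Put
$$c=c_Lq^x,\qquad d=s_1c_Lq^y,\qquad\lambda\equiv\log_q\Lambda.\tag{3}$$
Then $x\in[0,\lambda]$, and saturation $s_j$ produces the take-up rate $y=x+t_j$. We keep the same symbols for functions and sets expressed in these coordinates. Fix $p\ge1$, and let $C^p$ be the Hölder space of order $p$, with $C^1$ meaning Lipschitz.

**Assumption 5 (Regularity Conditions).**

(i) The $C^p$ norm of $\mathbf f$ on $[0,1]$, and the $C^1$ norms of $\boldsymbol\Theta$ and $\boldsymbol\vartheta$, are at most $M$.

(ii) The matrices in Assumption 4 have $K$th singular value at least $1/M$.

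(iii) $\bar C_g$ has a density that is at least $1/M$ on $[c_L,c_U]$, with $C^1$ norm at most $M$.

(iv) $\mathbb E(|\boldsymbol\theta_{ig}|^2+|\boldsymbol\psi_{ig}|^2)\le M$.

Let $\mathcal M$ be the class of such models, and define the minimax risk
$$\mathcal R(\mathcal E)\equiv\inf_{\hat\mu}\ \sup_{\mathcal M}\ \mathbb E\,\|\hat\mu-\mu\|^2_{L^2(\mathcal E)}.$$
We take $M$ sufficiently large, and suppose that $\boldsymbol\Theta$ has at least $K$ columns, since $\mathcal M$ is otherwise empty. Constants in $\lesssim$ and $\asymp$ may depend on the design and on $(K,H,p,M,c_L,c_U)$, but on nothing else. Write $\langle z\rangle$ for the distance from $z$ to the nearest integer.

Consider a ladder with $\Lambda\ge q^K$. Let $\mathbf m(x)$ collect the regression functions in (1) over all saturations at which they are defined. The estimator has two steps.

First, truncate $\sum_iD_{ig}/(nS_g)$ to $[c_L,c_U]$, and let $\hat x_g$ be the result in the coordinates (3). Cut $[0,\lambda]$ into equal bins with width of order $G^{-1/2}$, using the constant given in the proof of Lemma 2. Let $\check{\mathbf m}$ be the average of $\mathbf R_g$ and $U_g$ by saturation and bin of $\hat x_g$, set to zero for empty bins. This pilot estimator is noisy at each point, but it is accurate in each of the seminorms
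$$[\boldsymbol\delta]_k\equiv\sup_I\left|\int_I\boldsymbol\delta(x)\,e^{-2\pi\mathrm ikx}\,dx\right|,\qquad k\in\mathbb Z,$$
where $I$ ranges over subintervals of the domain of $\boldsymbol\delta$.

**Lemma 2.** *If $n\ge G$, then $\mathbb E\,[\check{\mathbf m}-\mathbf m]_k^2\lesssim1/G$, uniformly over $k$ and $\mathcal M$.*

Second, for an integer $L\ge1$ with $\langle k\omega\rangle>0$ for $1\le k\le L$, define
$$\mathcal N_L(\boldsymbol\delta)^2\equiv[\boldsymbol\delta]_0^2+\sum_{k=1}^L\frac{[\boldsymbol\delta]_k^2}{\langle k\omega\rangle^2}.$$
Among the triples satisfying Assumption 5(i)–(ii), choose $(\hat{\mathbf f},\hat{\boldsymbol\Theta},\hat{\boldsymbol\vartheta})$ whose implied regression functions $\hat{\mathbf m}$ minimize $\mathcal N_L(\hat{\mathbf m}-\check{\mathbf m})$. The set of triples is compact in the uniform norm, so a measurable minimizer exists. The estimator is
$$\hat\mu(d)\equiv\hat{\mathbf f}(d)'\,\frac1G\sum_{g=1}^G\hat{\boldsymbol\vartheta}(\hat x_g).\tag{4}$$
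The next lemma is a quantitative form of Theorem 2.

**Lemma 3.** *Let $\varphi$ be the density of $x_g\equiv\log_q(\bar C_g/c_L)$ in a model from $\mathcal M$. For any triple $(\tilde{\mathbf f},\tilde{\boldsymbol\Theta},\tilde{\boldsymbol\vartheta})$ satisfying Assumption 5(i)–(ii), with regression functions $\tilde{\mathbf m}$,*
$$\left\|\tilde{\mathbf f}'\!\int_0^\lambda\tilde{\boldsymbol\vartheta}\varphi\,dx-\mu\right\|_{L^2(\mathcal D)}\lesssim L^{-p}+\mathcal N_L(\tilde{\mathbf m}-\mathbf m).$$

**Theorem 4.** *In a ladder design with $\Lambda\ge q^K$, for all $n\ge G\ge2$,*
$$\mathcal R(\mathcal D)\asymp r_G^2,\qquad r_G\equiv\sup_{k\ge1}\ \min\left\{k^{-p},\ \frac1{\sqrt G\,\langle k\omega\rangle}\right\},$$
*where $1/0=\infty$. For large $G$ the rate is attained by (4), with $L$ the largest integer such that $L^{-p}>r_G$.*

The hardest alternatives add a wave of frequency $k$ to the curve, on the logarithmic scale. At the integer exponents this wave can be absorbed into the group's intercept. Only the saturation at $\omega$ detects it, and it does so with strength $\langle k\omega\rangle$.

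The rate tends to zero exactly when $\omega$ is irrational. By Dirichlet's theorem, for each $Q\ge1$ some $k\le Q$ has $\langle k\omega\rangle\le1/Q$. Hence every ladder has $r_G\ge G^{-p/(2p+2)}$. Conversely, if $\langle k\omega\rangle\gtrsim k^{-\nu}$, then $r_G\lesssim G^{-p/(2p+2\nu)}$. A quadratic irrational such as $\omega=\sqrt2$ has $\nu=1$, and so gives the best rate among ladders. For $\omega=\log_23$, lower bounds on linear forms in logarithms supply a finite $\nu$ (Baker, 1975, Theorem 3.1). The design of Section 3.3 therefore has a polynomial rate.

Bernoulli offers also generate variation in take-up within a saturation, which the large-group limit discards. When $n\ge G$, this variation cannot overcome Theorem 1.

**Theorem 5.** *Take any design, and any set $\mathcal E$ as in Theorem 1 for which one of conditions (i)–(iii) fails. Then $\mathcal R(\mathcal E)$ is bounded away from zero over all $n\ge G\ge2$.*

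## 5 Conclusion

Variation in the share of compliers is the source of endogeneity that DGOS correct for. We have shown that it also reveals the shape of spillovers, over a range that spans at most a factor of $\Lambda^{J-K}$, and that ladder designs attain this range.

Several questions remain open. Our impossibility results concern positive saturations and large groups. They do not cover pure control groups, or experiments with many more groups than members. We have found the best range over all designs, but have not determined which designs identify a given nonlinear model. Finally, the estimator (4) solves a non-convex problem and uses the smoothness $p$. A practical adaptive version with confidence bands would be useful.

## Appendix A: Proofs

**Proof of Lemma 1.** *Part (i).* An equivalent model has the same law of $\bar C_g$. By (1) and continuity, it satisfies
$$\tilde{\mathbf f}(s_jc)'\tilde{\boldsymbol\Theta}(c)=\mathbf f(s_jc)'\boldsymbol\Theta(c)$$
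for all $j$ and $c$. Multiplying by a right inverse of $\tilde{\boldsymbol\Theta}(c)$ shows that each component of $\tilde{\mathbf f}$ lies in $\mathcal U$. Hence $\tilde{\mathbf f}'=\mathbf f'\mathbf W$ on $\mathcal D$ for a constant matrix $\mathbf W$.

Substituting back and using Assumption 4(i) gives $\mathbf W\tilde{\boldsymbol\Theta}=\boldsymbol\Theta$. At least $K$ saturations are below one, so the same argument gives $\mathbf W\tilde{\boldsymbol\vartheta}(\bar C_g)=\boldsymbol\vartheta(\bar C_g)$ almost surely. For $d\in\mathcal D$, therefore,
$$\tilde\mu(d)=\mathbf f(d)'\,\mathbb E[\mathbf W\tilde{\boldsymbol\vartheta}(\bar C_g)]=\mu(d).$$
Summing columns of $\boldsymbol\Theta$ over categories shows in the same way that the models agree on $\mathbb E[C_{ig}Y_{ig}(1,d)]$ and $\mathbb E[(1-C_{ig})Y_{ig}(0,d)]$. They also agree on $\mathbb E[C_{ig}]$, which gives the remaining claims.

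*Part (ii).* Take $u\in\mathcal U$ with $u|_{\mathcal E}\notin\mathcal V|_{\mathcal E}$. The function $\mathbf w$ in (2) is continuous by Assumption 4(i). Since $\mu$ is not constant, $\mathbb E[\theta_{ig}^{(\ell)}]\ne0$ for some $\ell\ge2$. For small $\varepsilon>0$, set $\mathbf T(c)=\mathbf I+\varepsilon\mathbf w(c)\mathbf e_\ell'$ and
$$\tilde{\mathbf f}=\mathbf f+\varepsilon u\,\mathbf e_\ell,\qquad\tilde{\boldsymbol\theta}_{ig}=\mathbf T(\bar C_g)^{-1}\boldsymbol\theta_{ig},\qquad\tilde{\boldsymbol\psi}_{ig}=\mathbf T(\bar C_g)^{-1}\boldsymbol\psi_{ig}.\tag{A.1}$$
By (2), $\tilde{\mathbf f}(s_jc)'=\mathbf f(s_jc)'\mathbf T(c)$. Every limiting outcome is therefore unchanged, and Assumption 4(i) is preserved. Since $\mathbf T\mathbf e_1=\mathbf e_1$, we have $\tilde{\boldsymbol\Theta}=\mathbf T^{-1}\boldsymbol\Theta$, so Assumption 4(ii) is preserved too. The new model is thus equivalent to the old one, and
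$$\tilde\mu=\mathbf f'\,\mathbb E[\tilde{\boldsymbol\theta}_{ig}]+\varepsilon\,\mathbb E[\tilde\theta_{ig}^{(\ell)}]\,u.$$
The coefficient of $u$ is non-zero for small $\varepsilon$. Hence $(\tilde\mu-\mu)|_{\mathcal E}$ lies outside $\mathcal V|_{\mathcal E}$, and in particular it is not constant. ∎

**Proof of Theorem 1.** By Lemma 1(ii), it suffices to show that $\mathcal U|_{\mathcal E}$ is infinite-dimensional whenever a condition fails. Use the coordinates (3) with $q=e$.

Split the $J\times K$ matrix with rows $\mathbf f(x+t_j)'$ into its first $K$ rows $\mathbf F_1$ and the remainder $\mathbf F_2$. Put $\mathbf A(x)=[-\mathbf F_2\mathbf F_1^{-1},\ \mathbf I]$. This matrix is continuous and has $J-K$ rows, and (2) is equivalent to
$$\mathbf A(x)\big(u(x+t_j)\big)_{j\le J}=\mathbf 0,\qquad x\in[0,\lambda].\tag{A.2}$$

*Part (i).* Suppose that the length of $\mathcal E$ in these coordinates satisfies $|\mathcal E|>(J-K)\lambda$. The additive group generated by the $t_j$ is free abelian of finite rank. Let $B$ be a cube in this group with respect to some basis, and let $B^+=\bigcup_j(B-t_j)$. As the cube grows, $\#B^+/\#B\to1$. We may therefore fix $B$ with
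$$|\mathcal E|\,\#B>(J-K)\,\lambda\,\#B^+.$$
For real $z$, define
$$P(z)=\{b\in B:z+b\in\mathcal E\},\qquad Q(z)=\{b\in B^+:z+b\in[0,\lambda]\}.$$
These sets change at only finitely many $z$. Moreover, $\int\#P\,dz=|\mathcal E|\,\#B$ and $\int\#Q\,dz=\lambda\,\#B^+$. Hence there is an open interval $O$ on which both sets are constant and $\#P>(J-K)\#Q$.

For $z\in O$, consider the homogeneous system
$$\mathbf A(z+b)\,(v_{b+t_j})_{j\le J}=\mathbf 0,\qquad b\in Q,$$
in the unknowns $(v_b)_{b\in P}$, with $v_b=0$ for $b\notin P$. It has more unknowns than equations. Shrink $O$ around a point at which its rank is largest. Cramer's rule then gives a continuous solution $v(z)$ with $v_{b_0}\equiv1$ for some $b_0\in P$. Shrink $O$ again so that the intervals $O+b$, for $b\in P$, are disjoint.

For any continuous $\chi$ with compact support in $O$, put
$$u(y)=\sum_{b\in P}\chi(y-b)\,v_b(y-b).$$
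This function is supported in $\mathcal E$. For $x\in[0,\lambda]$, the left side of (A.2) equals
$$\sum_{b\in B^+}\chi(x-b)\,\mathbf A(x)\big(v_{b+t_j}(x-b)\big)_{j\le J}.$$
If $\chi(x-b)\ne0$, then $z=x-b$ lies in $O$ and $b\in Q$, so the corresponding term vanishes. Thus $u\in\mathcal U$. On $O+b_0\subset\mathcal E$ we have $u=\chi(\cdot-b_0)$, so these functions span an infinite-dimensional space.

*Part (ii).* Part (i) covers $J=K$, so let $J=K+1$. Then $\mathbf A(x)$ is a single row $(a_1(x),\dots,a_J(x))$, and Assumption 4(i) implies that no entry vanishes. If $\mathcal E$ contains an open interval disjoint from $[0,\lambda+t_J]$, every continuous function supported there lies in $\mathcal U$.

Otherwise, choose $y_0\in(0,\lambda+t_J)$ in the interior of $\mathcal E$. Choose $x_0\in[0,\lambda]$ such that $x_0<y_0<x_0+t_J$ and $y_0\ne x_0+t_j$ for all $j$. On $[x_0,x_0+t_J]$, let $u$ be any continuous function supported in a small neighborhood of $y_0$. It vanishes near each $x_0+t_j$, so (A.2) holds at $x_0$. Extend $u$ by
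$$u(x+t_J)=-\sum_{j<J}\frac{a_j(x)}{a_J(x)}\,u(x+t_j)\quad(x_0\le x\le\lambda),$$
$$u(x)=-\sum_{j>1}\frac{a_j(x)}{a_1(x)}\,u(x+t_j)\quad(0\le x\le x_0).$$
The first recursion advances in steps of length $t_J-t_{J-1}$, and the second in steps of length $t_2$. Together they give a continuous solution of (A.2) on $[0,\lambda+t_J]$. Any continuous extension to all take-up rates lies in $\mathcal U$, and the values near $y_0$ were arbitrary.

*Part (iii).* Suppose that all $t_j$ are integer multiples of some $\tau>0$. Every continuous $\tau$-periodic function of $y$ then satisfies (2), with $\mathbf w(x)=u(x)\mathbf e_1$. Multiply it by a smooth cutoff that vanishes near $d=0$ and equals one on $\mathcal D\cup\mathcal E$ to obtain an element of $\mathcal U$. These elements span an infinite-dimensional space on $\mathcal E$.

In all three parts, infinitely differentiable choices give an infinitely differentiable $u$ when $\mathbf f$ is infinitely differentiable. ∎

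The following notation is used for Theorem 2 and Lemma 3. Consider a ladder with $\lambda\ge K$. For $y\in[0,\lambda+1]$, let $\mathbf F(y)$ be the matrix with rows $\mathbf f(y+\ell)'$, $\ell=0,\dots,K-1$. It is invertible by Assumption 4(i), applied at $x=y$ or at $x=y-1$. For a continuous function $u$, define
$$\mathbf w(y)=\mathbf F(y)^{-1}\big(u(y),\dots,u(y+K-1)\big)'.$$
Let $a$ be the fractional part of $\omega$. For $x\in[0,\lambda]$ and each exponent $t$ of the design, define
$$\rho_t(x)=u(x+t)-\mathbf f(x+t)'\mathbf w(x),\qquad\nabla\mathbf w(x)=\mathbf w(x+1)-\mathbf w(x),\qquad\mathbf v(x)=\mathbf w(x+a)-\mathbf w(x).$$

**Lemma A.1.** *For $x\in[0,\lambda]$,*
$$\nabla\mathbf w(x)=\mathbf F(x+1)^{-1}\mathbf e_K\,\rho_K(x).\tag{A.3}$$
*For $x\in[0,1]$, the matrix $\mathbf F(x+\omega)$ is invertible, and the entries of $\mathbf F(x+\omega)\mathbf v(x)$ are*
$$\rho_\omega(x+\ell)-\mathbf f(x+\omega+\ell)'\sum_{r=0}^{\ell-1}\big\{\nabla\mathbf w(x+r+a)-\nabla\mathbf w(x+r)\big\},\qquad\ell=0,\dots,K-1.\tag{A.4}$$

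**Proof.** The entries of $\mathbf F(x+1)\nabla\mathbf w(x)$ are $\rho_1(x),\dots,\rho_K(x)$. All but the last vanish by the definition of $\mathbf w(x)$, which proves (A.3).

Since $\omega-a\in\{0,\dots,K-1\}$, the definition of $\mathbf w(x+a)$ gives $u(x+\omega)=\mathbf f(x+\omega)'\mathbf w(x+a)$. Hence $\mathbf f(x+\omega)'\mathbf v(x)=\rho_\omega(x)$ on $[0,\lambda]$. Now take $x\in[0,1]$ and apply this identity at $x+\ell\le K\le\lambda$. The sum in (A.4) equals $\mathbf v(x+\ell)-\mathbf v(x)$, and (A.4) follows. The matrix is invertible because $x+\omega\le\lambda+1$. ∎

**Proof of Theorem 2.** Let $u\in\mathcal U$, so that every $\rho_t$ vanishes. By (A.3), $\mathbf w$ extends to a continuous function on $\mathbb R$ with period one. By (A.4), $\mathbf v=\mathbf 0$ on $[0,1]$, so the extension also has period $a$. As $a$ is irrational, $\mathbf w$ is constant. Thus $u=\mathbf f'\mathbf w$ on $\mathcal D$, and Lemma 1(i) applies.

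For necessity, a rational $\omega$ violates Theorem 1(iii). If $J=K+2$ and $\lambda<K$, then in the coordinates (3),
$$|\mathcal D|\ge\min\{\lambda+K,\ (K+1)\lambda\}>2\lambda.$$
This violates Theorem 1(i). ∎

**Proof of Theorem 3.** Necessity follows from parts (i) and (iii) of Theorem 1. For sufficiency take $q=e$, so that $\lambda\ge t_4$ and $\mathcal D=[0,\lambda+t_4]$.

The vectors orthogonal to $(1,1,1,1)$ and $(s_1,\dots,s_4)$ form a plane. Choose a basis $(a_j),(b_j)$ of this plane with $a_1a_4\ne0$. Write
$$Au(x)=\sum_ja_ju(x+t_j),\qquad Bu(x)=\sum_jb_ju(x+t_j).$$
If $u\in\mathcal U$, then $Au=Bu=0$ on $[0,\lambda]$. The two recursions in the proof of Theorem 1(ii) extend $u|_{\mathcal D}$ to a continuous solution of $Au=0$ on $\mathbb R$. The operators commute, so $A(Bu)=0$. Since $Bu$ vanishes on $[0,t_4]$, the same recursions show that it vanishes everywhere.

We now use the theorem of Schwartz (1947). It states that a translation-invariant subspace of $C(\mathbb R;\mathbb C)$ that is closed under locally uniform convergence is the closed span of the functions $y^ke^{zy}$ it contains. Apply it to the space $\{Au=Bu=0\}$.

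This space contains $e^{zy}$ only if $s_j^z=\eta_0+\eta_1s_j$ for all $j$, for some complex $\eta_0,\eta_1$. In that case the function
$$s\mapsto s^{2\operatorname{Re}z}-|\eta_0+\eta_1s|^2$$
has four positive zeros. It is a real combination of at most four powers of $s$, so Descartes' rule of signs for real exponents shows that it vanishes identically. Thus exactly one of $\eta_0,\eta_1$ is non-zero, $\operatorname{Re}z\in\{0,1\}$, and $s_j^{\mathrm i\operatorname{Im}z}$ does not depend on $j$. If $\operatorname{Im}z\ne0$, the saturations would lie in a geometric progression with ratio $e^{2\pi/|\operatorname{Im}z|}$. Hence $z\in\{0,1\}$.

If the space contained $y^ke^{zy}$ with $k\ge1$, translation invariance would put $e^{zy}$ and $ye^{zy}$ in it. Then $\log s$ or $s\log s$ would agree with an affine function at four points, contrary to strict concavity or convexity. The space is therefore spanned by $1$ and $e^y$, and Lemma 1(i) applies. ∎

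**Proof of Lemma 2.** Given $(\xi_g,S_g)$, the count $\sum_iD_{ig}$ is Binomial$(n,S_g\bar C_g)$. It follows that $\hat x_g$ is independent of $\xi_g$ given $(S_g,x_g)$, and that
$$\mathbb E[(\hat x_g-x_g)^2\mid\xi_g,S_g]\le\kappa/n,\qquad\kappa\equiv(s_1c_L\log q)^{-2}.$$
Choose the bin width $\tau$ between $6\sqrt{\kappa/G}$ and $12\sqrt{\kappa/G}$. This is possible for large $G$. For the remaining $G$, use one bin, in which case the claim is immediate.

Fix a saturation $s_j$ and an entry $R_g$ of $(\mathbf R_g,U_g)$, with regression function $m$. Let $A_b$ be the event that $S_g=s_j$ and $\hat x_g$ falls in bin $b$. If $x_g$ lies in the middle half of a bin, Chebyshev's inequality shows that $\hat x_g$ lies in that bin with conditional probability at least $1/2$. Hence $P_b\equiv\mathbb P(A_b)\gtrsim\tau$.

On the event $S_g=s_j$, write
$$R_g=m(\hat x_g)+\zeta_g+\eta_g,\qquad\zeta_g\equiv R_g^\infty-m(x_g),$$
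and set $\zeta_g=\eta_g=0$ otherwise. Then $\mathbb E\zeta_g^2\lesssim1$. The conditional independence above gives $\mathbb E[\zeta_g\mid S_g,\hat x_g]=0$.

The remainder $\eta_g$ has three parts, each with mean square $O(1/n)$. One is $m(x_g)-m(\hat x_g)$, where $m$ is Lipschitz. One is the sampling error of a conditionally iid average. The last comes from replacing $\bar D_{ig}$ with $S_g\bar C_g$ in the Lipschitz function $\mathbf f$. For this part, use Jensen's inequality and the fact that, given $(\xi_g,S_g)$, $\bar D_{ig}$ is independent of person $i$'s variables and has variance at most $1/(n-1)$.

Let $N_b$ be the number of groups for which $A_b$ occurs, and let bars denote averages over these groups, set to zero if $N_b=0$. On bin $b$,
$$\check m-m=\bar\zeta_b+\bar\eta_b+O(\tau)+O(1\{N_b=0\}).$$
We have $\mathbb E\bar\eta_b^2\le\mathbb E[\eta_g^21_{A_b}]/P_b$ and $\mathbb P(N_b=0)\le e^{-GP_b}\lesssim1/G$. The last three terms therefore have expected squared $L^2$ norm $O(1/G)$. This bounds their contribution to every seminorm $[\cdot]_k$.

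Given the saturations and bins of all groups, the $\bar\zeta_b$ are independent with mean zero. Since $\mathbb E[1\{N_b>0\}/N_b]\le2/(GP_b)$,
$$\sum_b\tau^2\,\mathbb E\bar\zeta_b^2\le\sum_b\frac{2\tau^2\,\mathbb E[\zeta_g^21_{A_b}]}{GP_b^2}\lesssim\frac1G.$$
Doob's maximal inequality bounds the largest partial sum of $\bar\zeta_b\int_be^{-2\pi\mathrm ikx}dx$, in mean square, by four times this quantity. An interval also meets at most two incomplete bins. Each contributes at most $(\sum_b\tau^2\bar\zeta_b^2)^{1/2}$, which completes the proof. ∎

The next lemma controls a smooth function by its low-order Fourier coefficients, without assuming that the function is periodic. Bounds of this kind are familiar from generalized sampling (Adcock and Hansen, 2012).

**Lemma A.2.** *For $u\in C^p[0,1]$, let $u_k=\int_0^1u(x)e^{-2\pi\mathrm ikx}dx$. Then*
$$\|u\|_{L^2}^2\lesssim L^{-2p}\|u\|_{C^p}^2+\sum_{|k|\le L}|u_k|^2.$$

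**Proof.** Let $P$ be the piecewise Taylor polynomial of $u$, of degree $\lceil p\rceil-1$, on $N\le L$ equal cells. Then $\|u-P\|_\infty\lesssim N^{-p}\|u\|_{C^p}$. Extend $P$ periodically and take $0<\tau\le1/N$.

By equivalence of norms on polynomials of fixed degree, the points that stay in their cell under a shift by $\tau$ contribute $O(N^2\tau^2)\|P\|_{L^2}^2$ to $\|P(\cdot+\tau)-P\|_{L^2}^2$. The other points contribute $O(N\tau)\|P\|_{L^2}^2$. The total is at most $\kappa_pN\tau\|P\|_{L^2}^2$, for a constant $\kappa_p\ge1$.

For $|k|>L$, the average of $|e^{2\pi\mathrm ik\tau}-1|^2$ over $\tau\in(0,1/L)$ is at least one. Parseval's identity therefore gives
$$\sum_{|k|>L}|P_k|^2\le\kappa_p(N/L)\|P\|_{L^2}^2.$$
Take $N=\lfloor L/(2\kappa_p)\rfloor$. If this is zero, $L$ is bounded and the claim is trivial. Otherwise $\|P\|_{L^2}^2\le2\sum_{|k|\le L}|P_k|^2$, and the triangle and Bessel inequalities finish the proof. ∎

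**Proof of Lemma 3.** Write $\boldsymbol\delta=\tilde{\mathbf m}-\mathbf m$ and $\mathcal B=L^{-p}+\mathcal N_L(\boldsymbol\delta)$. Translating or restricting a function does not increase $[\cdot]_k$. By integration by parts, multiplying by a function of bounded $C^1$ norm increases it by at most a constant factor, which does not depend on $k$. Also $[\cdot]_{-k}=[\cdot]_k$ for real functions.

*Step 1: the residuals.* Apply the notation of Lemma A.1 to all components of $\tilde{\mathbf f}$ at once. This gives the matrix $\mathbf W=\mathbf F^{-1}\tilde{\mathbf F}$ and the row vectors
$$\boldsymbol\rho_t(x)=\tilde{\mathbf f}(x+t)'-\mathbf f(x+t)'\mathbf W(x),$$
all with bounded $C^p$ norms. Let $\boldsymbol\delta_t(x)=\tilde{\mathbf f}(x+t)'\tilde{\boldsymbol\Theta}(x)-\mathbf f(x+t)'\boldsymbol\Theta(x)$, and let $\boldsymbol\Delta$ stack $\boldsymbol\delta_0,\dots,\boldsymbol\delta_{K-1}$. Then $\mathbf W\tilde{\boldsymbol\Theta}-\boldsymbol\Theta=\mathbf F^{-1}\boldsymbol\Delta$, and so
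$$\boldsymbol\rho_t(x)\,\tilde{\boldsymbol\Theta}(x)=\boldsymbol\delta_t(x)-\mathbf f(x+t)'\mathbf F(x)^{-1}\boldsymbol\Delta(x).$$
The right inverse $\tilde{\boldsymbol\Theta}'(\tilde{\boldsymbol\Theta}\tilde{\boldsymbol\Theta}')^{-1}$ has bounded $C^1$ norm. Combining this with (A.3) and (A.4) gives
$$[\boldsymbol\rho_t]_k+[\nabla\mathbf W]_k+[\mathbf V]_k\lesssim[\boldsymbol\delta]_k,\tag{A.5}$$
where $\mathbf V(x)=\mathbf W(x+a)-\mathbf W(x)$ on $[0,1]$.

*Step 2: the change of basis is nearly constant.* Let $\mathbf W_k$ be the Fourier coefficients of $\mathbf W$ on $[0,1]$. A change of variables gives
$$(e^{2\pi\mathrm ika}-1)\mathbf W_k=\int_0^1\mathbf V(x)e^{-2\pi\mathrm ikx}dx-e^{2\pi\mathrm ika}\int_0^a\nabla\mathbf W(x)e^{-2\pi\mathrm ikx}dx.$$
Since $|e^{2\pi\mathrm ika}-1|\ge4\langle k\omega\rangle$, (A.5) yields $|\mathbf W_k|\lesssim[\boldsymbol\delta]_k/\langle k\omega\rangle$ for $1\le|k|\le L$. By Lemma A.2, $\|\mathbf W-\mathbf W_0\|_{L^2[0,1]}\lesssim\mathcal B$.

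Next, cover $[0,\lambda]$ by finitely many unit subintervals. Applying Lemma A.2 and (A.5) on each shows that $\nabla\mathbf W$ and every $\boldsymbol\rho_t$ have $L^2$ norm $O(\mathcal B)$. Summing translates of $\nabla\mathbf W$ then gives
$$\|\mathbf W-\mathbf W_0\|_{L^2[0,\lambda]}\lesssim\mathcal B.$$
By the definition of $\boldsymbol\rho_t$, it follows that $\|\tilde{\mathbf f}'-\mathbf f'\mathbf W_0\|_{L^2(\mathcal D)}\lesssim\mathcal B$.

*Step 3: the coefficients.* The saturations with exponents $0,\dots,K-1$ are below one. The entries of $\mathbf F(\mathbf W\tilde{\boldsymbol\vartheta}-\boldsymbol\vartheta)$ are therefore components of $\boldsymbol\delta$. As $\varphi\mathbf F^{-1}$ has bounded $C^1$ norm,
$$\left|\int_0^\lambda(\mathbf W\tilde{\boldsymbol\vartheta}-\boldsymbol\vartheta)\varphi\,dx\right|\lesssim[\boldsymbol\delta]_0.$$
By Step 2, $|\mathbf W_0\int\tilde{\boldsymbol\vartheta}\varphi-\int\boldsymbol\vartheta\varphi|\lesssim\mathcal B$. Since $\mu=\mathbf f'\int\boldsymbol\vartheta\varphi$, the triangle inequality gives the result. ∎

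**Proof of Theorem 4.** *Upper bound.* We have $r_G\ge G^{-1/2}$, so for bounded $G$ the estimator $\hat\mu=0$ suffices. For large $G$ we have $r_G<1$. Then $L\ge1$ and $L^{-p}\le2^pr_G$.

For $k\le L$ we have $k^{-p}>r_G$, which forces $(\sqrt G\langle k\omega\rangle)^{-1}\le r_G$. Hence
$$\sigma\equiv\min_{1\le k\le L}\langle k\omega\rangle\ge(\sqrt G\,r_G)^{-1}.$$
The points $0,\omega,\dots,L\omega$ are $\sigma$-separated modulo one. Therefore
$$\sum_{k=1}^L\langle k\omega\rangle^{-2}\le2\sum_{\ell\ge1}(\ell\sigma)^{-2}\lesssim Gr_G^2.$$
Lemma 2 now gives $\mathbb E\,\mathcal N_L(\check{\mathbf m}-\mathbf m)^2\lesssim r_G^2$. The true triple is feasible, so $\mathcal N_L(\hat{\mathbf m}-\mathbf m)\le2\,\mathcal N_L(\check{\mathbf m}-\mathbf m)$. By Lemma 3, $\hat{\mathbf f}'\int\hat{\boldsymbol\vartheta}\varphi$ has risk $O(r_G^2)$.

It remains to replace the integral by the average in (4). Let $\Phi$ and $\Phi_G$ be the true and empirical distribution functions of $x_g$. Since $\hat{\boldsymbol\vartheta}$ is Lipschitz, the error is at most a constant times
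$$\frac1G\sum_g|\hat x_g-x_g|+\int_0^\lambda|\Phi_G-\Phi|\,dx.$$
This has mean square $O(1/n+1/G)=O(r_G^2)$.

*Lower bound.* We first construct a baseline model. Let $\mathbf f(d)=(1,d,\dots,d^{K-1})'$, let $\bar C_g$ be uniform on $[c_L,c_U]$, and let $X_{ig}$ be uniform and independent of everything else. Within category $h$, index by $r=1,2,3$ a complier's $\boldsymbol\psi_{ig}$, a never-taker's $\boldsymbol\theta_{ig}$, and a complier's $\boldsymbol\theta_{ig}$. Set these coefficients equal to
$$\mathbf b_{hr}+\nu_{ghr}\mathbf e_1,$$
where the $\nu_{ghr}$ are independent standard normal group shocks. Set $\boldsymbol\psi_{ig}=\mathbf 0$ for never-takers.

The column space of $\boldsymbol\Theta(c)$ is spanned by $\mathbf e_1$ and the fixed vectors $\mathbf b_{hr}$, with $r=3$ omitted if $s_J=1$. Choose these vectors so that the rank is $K$ and $\mathbb E[\theta_{ig}^{(K)}]\ne0$. For large $M$, this model satisfies Assumption 5 with strict inequalities.

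Now fix $k\ge1$. Let $u=\cos(2\pi ky)$ for $d\ge s_1c_L$, continued to $[0,1]$ by multiplying by a fixed smooth cutoff that vanishes near $d=0$. For a small constant $\varepsilon_0$, put
$$\varepsilon=\varepsilon_0\min\{k^{-p},(\sqrt G\langle k\omega\rangle)^{-1}\}.$$
Define an alternative model by
$$\tilde{\mathbf f}=\mathbf f+\varepsilon u\,\mathbf e_K,\qquad\tilde{\boldsymbol\theta}_{ig}=\boldsymbol\theta_{ig}-\varepsilon\cos(2\pi kx_g)\,\theta_{ig}^{(K)}\mathbf e_1,$$
and likewise for $\tilde{\boldsymbol\psi}_{ig}$. Since $\varepsilon k\le\varepsilon k^p\le\varepsilon_0$, the alternative lies in $\mathcal M$ when $\varepsilon_0$ is small. The difference $\tilde\mu-\mu$ equals $\varepsilon\,\mathbb E[\theta_{ig}^{(K)}]\,u$ plus a constant. Since $\mathcal D$ contains the unit interval in $y$, we obtain $\|\tilde\mu-\mu\|_{L^2(\mathcal D)}\gtrsim\varepsilon$.

To bound the Kullback–Leibler divergence, reveal $\bar C_g$ and all complier indicators. Condition on these and on the saturation, offers and categories, whose joint law is the same in both models. People whose outcomes use the same pair $(h,r)$ share the same $\bar D_{ig}$ and the same outcome. Across pairs, these outcomes are independent normal variables with unit variance. Their means differ between the models by
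$$\varepsilon\,b_{hr}^{(K)}\{u(\bar D_{ig})-\cos(2\pi kx_g)\}.$$
Every exponent is an integer or $\omega$, so $|u(S_g\bar C_g)-\cos(2\pi kx_g)|\le2\pi\langle k\omega\rangle$. Moreover, $u$ has Lipschitz constant $O(k)$, and $\mathbb E\max_i(\bar D_{ig}-S_g\bar C_g)^2\lesssim1/n$. The divergence for the whole sample is therefore at most a constant times
$$G\varepsilon^2\big(\langle k\omega\rangle^2+k^2/n\big)\le2\varepsilon_0^2.$$
When two models have bounded divergence, Le Cam's method bounds the minimax squared error below by a constant times their squared separation (Tsybakov, 2009, Theorem 2.2). Thus $\mathcal R(\mathcal D)\gtrsim\varepsilon^2$. The constants do not depend on $k$, so we may take the supremum over $k$. ∎

**Proof of Theorem 5.** Start from the baseline model in the preceding proof, whose construction applies to any design. The proof of Theorem 1 provides an infinitely differentiable $u\in\mathcal U$ with $u|_{\mathcal E}\notin\mathcal V|_{\mathcal E}$. Form the alternative (A.1) with $\ell=K$ and a fixed small $\varepsilon$. It lies in $\mathcal M$, and $\|\tilde\mu-\mu\|_{L^2(\mathcal E)}$ is a positive number that does not depend on $G$ or $n$.

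Since $\mathbf T^{-1}\mathbf e_1=\mathbf e_1$, the normal shocks enter both models in the same way. Conditioning as before, the means differ by
$$\{\tilde{\mathbf f}(\bar D_{ig})'\mathbf T(\bar C_g)^{-1}-\mathbf f(\bar D_{ig})'\}\,\mathbf b_{hr}.$$
This expression is Lipschitz in $\bar D_{ig}$ and vanishes at $\bar D_{ig}=S_g\bar C_g$. The divergence for the whole sample is therefore $O(G/n)$, which is bounded. Le Cam's method gives the result. ∎
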